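# THE OPTIMAL BUDGET FOR BLOCKING NEAR-CRITICAL MAJORITY CASCADES IN RANDOM SCALE-FREE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence blocking asks where to place correct information so that misinformation reaches few nodes. We study the optimum of this problem under strict majority thresholds, on random directed networks with independently sampled arcs and random negative seeds. We assume that the negative spread jumps at a critical seed density $p_c$, and give an explicit condition for this. At density $p_c+\varepsilon$ we ask for the least fraction of positive seeds that prevents the jump, letting the network size tend to infinity and then $\varepsilon\to0$.

When expected out-degrees follow a power law with exponent $2<\tau<4$ and are independent of the in-degrees, this fraction is $(C+o(1))\varepsilon^{(\tau-1)/(\tau-2)}$ with an explicit constant $C$. Blocking hubs as the cascade reaches them attains it. When $\tau\ge4$, and in randomly oriented Norros–Reittu networks with any weight distribution of finite mean, it is $\varepsilon^{3/2}$ up to one logarithmic factor. A linear-time algorithm attains this exponent, which rules that merely react to the cascade cannot do, except at $\tau=4$. The lower bounds on the optimum hold against a planner with full information and unlimited computation.

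Keywords: Influence Blocking Maximization. Misinformation. Random Graphs. Critical Exponents.

## 1 INTRODUCTION

False stories can travel through social media faster than true ones (Vosoughi et al., 2018). When people adopt the view held by most of their sources, the damage may also be discontinuous: a slight increase in the number of initial believers can turn a limited outbreak into one that covers the network. A planner facing such an outbreak needs to know how many people must be reached with correct information, and who they are.

Boneti (2024) formalized this situation as Influence Blocking Maximization in the Simplified Competitive Linear Threshold (SCLT) model; see also Boneti et al. (2023). That work studies the hardness of the problem and runs an integer program on randomly oriented power-law graphs with random negative seeds. It leaves open what the optimum is on a large random network, and whether an efficient rule can reach it.

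### 1.1 CONTRIBUTIONS

We answer these questions near the critical seed density $p_c$, for two families of random networks. In *follower networks*, the expected audience of a node has a power law with exponent $\tau$ and is independent of its number of sources. *Randomly oriented networks* are obtained by directing the edges of a Norros–Reittu graph with fair coins.

Under the jump condition (4.1), at seed density $p_c+\varepsilon$, the number of positive seeds per node needed to prevent the large cascade is as follows. The limit $n\to\infty$ is taken before $\varepsilon\to0$. A *reactive* rule sees an arc only after its tail has turned negative.

| Network | Optimum | Reactive rules |
|---|---|---|
| Follower, $2<\tau<4$ | $(C+o(1))\,\varepsilon^{(\tau-1)/(\tau-2)}$, $C$ explicit | attain the optimum, including $C$ |
| Follower, $\tau\ge4$ | $\Omega(\varepsilon^{3/2}/\log\frac1\varepsilon)$ and $O(\varepsilon^{3/2})$ | need $\Omega(\varepsilon^{(\tau-1)/(\tau-2)})$ |
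| Randomly oriented | $\Omega(\varepsilon^{3/2}/\log\frac1\varepsilon)$ and $O(\varepsilon^{3/2})$ | need $\Omega(\varepsilon/\log\frac1\varepsilon)$ |

In follower networks, the value of optimization therefore changes at $\tau=4$. Below it, an exact solver saves only a vanishing fraction of the budget of a simple hub rule. Above it, knowledge of the arcs saves a factor polynomial in $1/\varepsilon$. As a consequence of the lower bounds, we also exhibit random power-law instances on which the natural "big M" relaxation has integrality gap above 7.

#### 1.1.1 Organization

Section 2 reviews earlier work, and Section 3 describes the diffusion model. Section 4 defines the problem and states the main theorems. Section 5 develops the probabilistic tools, Section 6 proves the lower bounds, and Section 7 gives the algorithms. Section 8 treats the integrality gap, and Section 9 concludes.

## 2 RELATED WORKS

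Kempe et al. (2003) posed influence maximization in threshold models. He et al. (2012) studied its blocking counterpart with uniformly random thresholds, where the objective is submodular. Majority thresholds lose this property. By Lemma 1 below, the resulting problem is a directed relative of the anchored core problem of Bhawalkar et al. (2015).

Without intervention, threshold cascades on random graphs are described by a fixed-point equation (Balogh and Pittel, 2007; Amini, 2010; Amini et al., 2016). Interventions have been optimized within restricted classes of policies. Lelarge (2009) and Amini et al. (2021) consider policies based on degrees or types. Amini et al. (2015) and Xu (2017) let the planner learn links as the contagion exposes them, and are the works closest to ours. Such results do not bound from below the cost of a planner who sees the whole graph. Dasaratha et al. (2024) obtain optimal bailouts in sufficiently dense block models.

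Targeting hubs has been a standard heuristic since Albert et al. (2000), and Morone and Makse (2015) give evidence that it can be far from optimal. Unrestricted optima on random graphs have been studied for the opposite task of starting a cascade (Guggiola and Semerjian, 2015; Feige et al., 2017). We know of no earlier determination of the critical exponent of the unrestricted blocking optimum on sparse random networks.

Lemma 6 is a weighted form of the exposure construction of Scalia-Tomba (1985), also used by Janson et al. (2012). The count of ancestors in Section 7.2 is the classical Wright–Fisher coalescence estimate. We use the inequalities of Hoeffding, Bennett and McDiarmid as found in Boucheron et al. (2013).

## 3 DIFFUSION MODEL

Let $G=(V,E)$ be a directed graph, with loops and parallel arcs counted with multiplicity. Let $d_v$ be the in-degree of $v$, and let $r_v=\lfloor d_v/2\rfloor+1$. In the SCLT model, disjoint sets $S^-$ and $S^+$ start out negative and positive. At each step, an inactive node takes a sign if at least $r_v$ of its incoming arcs come from nodes of that sign. Signs are permanent. The *negative spread* is the final number of negative nodes.

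Write $\Gamma(S)$ for the set of nodes $v$ that receive at least $r_v$ arcs from $S$. For $B\subseteq V\setminus S^-$, let $N(B)$ be the smallest set $N\supseteq S^-$ with $\Gamma(N)\setminus B\subseteq N$. It satisfies $N=S^-\cup(\Gamma(N)\setminus B)$.

**Lemma 1.** *The final set of negative nodes is $N(S^+)$.*

*Proof.* Let $N'$ be the final negative set. Induction on time gives $N'\subseteq N(S^+)$. If $v\in\Gamma(N')\setminus S^+$, then at most $d_v-r_v<r_v$ of its arcs ever come from positive nodes. So $v$ never turns positive, and it eventually turns negative. Hence $N'\supseteq N(S^+)$. □

Positive seeds thus act only as blocked nodes. From now on, *seed* means a member of $S^-$.

## 4 PROBLEM DEFINITION

> **Problem** (Minimum Blocking Budget in the SCLT model)**.**
> **Input:** a directed graph on $n$ nodes, a set $S^-$, and a number $\sigma\in(0,1)$.
> **Output:** a smallest $S^+\subseteq V\setminus S^-$ for which the negative spread is at most $\sigma n$.

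Equivalently, we seek the least budget at which the optimum of Influence Blocking Maximization is at most $\sigma n$.

### 4.1 INSTANCES

Fix a random pair $(D,W)$, where $D$ is a nonnegative integer, $W>0$ and $\mathbb EW=1$. Each node receives an independent copy $(d_v,w_v)$ and, independently, is a seed with probability $p$. We call this information the *node data*. Put
$$\mu(S)=\sum_{v\in S}w_v\Big/\sum_{v\in V}w_v .$$
Each of the $d_v$ arcs entering $v$ draws its tail independently from $\mu$. Two cases are of particular interest.

- **Follower networks with exponent $\tau>2$.** Here $D$ and $W$ are independent, and $\Pr(W>s)\sim c_Ws^{1-\tau}$ as $s\to\infty$, with $c_W>0$.
- **Randomly oriented networks.** Given $W$, the variable $D$ is Poisson with mean $\lambda W$. Up to the convention for loops, this is the graph of Norros and Reittu (2006) with average degree $2\lambda$, with each edge directed by a fair coin.

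### 4.2 THE CRITICAL DENSITY

Let $g_d(x)=\Pr(\mathrm{Bin}(d,x)>d/2)$ and $g(x)=\mathbb E[Wg_D(x)]$. Define
$$f_p(x)=p+(1-p)g(x),\qquad \hat f_p(x)=p+(1-p)\,\mathbb E\,g_D(x).$$
Throughout, we assume the *jump condition*
$$\mathbb E\big[W\big(g_D(\tfrac12)+\tfrac12g_D'(\tfrac12)\big)\big]>1. \tag{4.1}$$
The expression in parentheses equals $0,1,\frac34$ for $D=0,1,2$, and is at least $\frac{17}{16}$ for $D\ge3$. So (4.1) holds if all in-degrees are at least 3. It also holds in randomly oriented networks with $\lambda$ large enough.

**Lemma 2.** *There is a unique $x_c\in(0,\frac12)$ with $(1-x_c)g'(x_c)=1-g(x_c)$. Let $p_c=1-1/g'(x_c)$. Then $0<p_c<x_c$, $f_{p_c}(x_c)=x_c$, and for some $c_0>0$,*
$$f_{p_c}(x)-x\ge c_0(x-x_c)^2\qquad(0\le x\le\tfrac12). \tag{4.2}$$
*Each $g_d$ is convex on $[0,\frac12]$. For every $\bar x<\frac12$ there are $C$ and $q<1$ with $g_d'(\bar x)\le Cq^d$ for all $d$.*

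*Proof.* For $d\ge1$ and $r=\lfloor d/2\rfloor+1$,
$$g_d'(x)=r\binom dr x^{2r-1-d}\,\big(x(1-x)\big)^{d-r},\qquad 2r-1-d\in\{0,1\}.$$
This gives convexity, with $g_d''>0$ on $(0,\frac12)$ when $d\ge2$. It also gives the exponential bound, because $\binom dr\le2^d$ and $4\bar x(1-\bar x)<1$.

Condition (4.1) forces $\Pr(D\ge3)>0$. Hence $(1-x)g'(x)+g(x)$ is continuous and strictly increasing on $[0,\frac12)$. It starts at $\mathbb E[W;D=1]<1$ and tends to the left side of (4.1), which gives $x_c$.

By the choice of $p_c$, the diagonal is tangent to $f_{p_c}$ at $x_c$. Convexity and $g''(x_c)>0$ give (4.2). Finally, $p_c=f_{p_c}(0)>0$ and $x_c-p_c=(1-p_c)g(x_c)>0$. □

Fix $\bar x\in(x_c,\frac12)$, and put $\kappa=1-g(x_c)$ and $\rho=x_c-p_c$. Let $x_+$ be the least fixed point of $f_{p_c}$ above $x_c$. At $p_c$, the fraction of nodes reached by the unblocked cascade jumps across the interval between
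$$\sigma_-=\hat f_{p_c}(x_c)\qquad\text{and}\qquad\sigma_+=\hat f_{p_c}(x_+).$$

Fix any $\sigma\in(\sigma_-,\sigma_+)$. Let $p=p_c+\varepsilon$, and let $k^*$ be the minimum blocking budget. We write $f,\hat f$ for $f_p,\hat f_p$, so that
$$f(x)=f_{p_c}(x)+\varepsilon(1-g(x)). \tag{4.3}$$

A statement holds *for small $\varepsilon$, whp* if, for every sufficiently small fixed $\varepsilon>0$, its probability tends to 1 as $n\to\infty$. Constants may depend on $\sigma$, $\bar x$ and the law of $(D,W)$. They do not depend on $\varepsilon$ or $n$ unless we say so.

### 4.3 MAIN RESULTS

**Theorem 3.** *Consider a follower network with $2<\tau<4$ satisfying (4.1), and let*
$$\beta^*=(\rho c_W)^{-\frac1{\tau-2}}\left(\frac{\tau-2}{\tau-1}\,\kappa\varepsilon\right)^{\frac{\tau-1}{\tau-2}}.$$
*For every $\gamma>0$, for small $\varepsilon$, whp $(1-\gamma)\beta^*n\le k^*\le(1+\gamma)\beta^*n$. The upper bound is attained by blocking each node whose weight exceeds a suitable cutoff at the moment it would turn negative.*

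For example, if $D=3$ then $p_c=\frac19$, $\sigma_-=\frac14$ and $\sigma_+=1$. If also $\Pr(W>s)=1/(4s^2)$ for $s\ge\frac12$, so that $\tau=3$, then $\beta^*=\frac{6561}{1280}\varepsilon^2$. A slightly larger budget confines the misinformation to about a quarter of the network. With a slightly smaller one, every choice of positive seeds loses almost all of it.

**Theorem 4.** *Assume (4.1). There is a constant $C$ such that for small $\varepsilon$, whp $k^*\le C\varepsilon^{3/2}n$. For fixed $\varepsilon$, an algorithm running in time $O(n+|E|)$ whp finds a solution of this size. If in addition*
$$\mathbb E[Wg_D'(\bar x);\,W>M]=O(M^{-2}), \tag{4.4}$$
*then there is $c>0$ such that for small $\varepsilon$, whp $k^*\ge c\,\varepsilon^{3/2}n/\log(1/\varepsilon)$.*

By Lemma 2, (4.4) holds in follower networks with $\tau\ge4$. It holds in every randomly oriented network, because there $\mathbb E[g_D'(\bar x)\mid W]\le Ce^{-\lambda(1-q)W}$.

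A *reactive rule* knows the node data and reveals the outgoing arcs of negative nodes, one node at a time. As soon as $r_v$ arcs into a non-seed $v$ are revealed, it must either put $v$ in $S^+$ or let $v$ turn negative. Any set chosen from the node data alone, such as the nodes of largest weight, can be used reactively at no greater cost.

**Theorem 5.** *Assume (4.1). There is $c>0$ such that for small $\varepsilon$, every reactive rule whp either has negative spread above $\sigma n$ or uses at least*

- *$c\,\varepsilon^{(\tau-1)/(\tau-2)}n$ positive seeds, in a follower network with exponent $\tau>2$;*
- *$c\,\varepsilon n/\log(1/\varepsilon)$ positive seeds, in a randomly oriented network.*

## 5 EXPOSING THE NETWORK

We take the node data from an infinite independent sequence and condition on it. Almost surely, the empirical averages used below converge to their expectations, and $\max_v\mu(v)\to0$. Only the tails of the arcs remain random. In the proofs, $o(1)$ refers to $n\to\infty$ with $\varepsilon$ fixed, and $\sim$ refers to $\varepsilon\to0$.

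An *exposure order* is an ordering $v_1,\dots,v_n$ in which $v_{i+1}$ is determined by the arcs leaving $v_1,\dots,v_i$. A *prefix* is a set $\{v_1,\dots,v_i\}$. For fixed $B$, exposing nodes in order of activation makes $N(B)$ a prefix.

**Lemma 6.** *For each exposure order, the graph can be coupled with independent variables $\xi_v$, with $\Pr(\xi_v\le x)=g_{d_v}(x)$ for $x\in[0,1]$, so that $\Gamma(S)=\{v:\xi_v\le\mu(S)\}$ for every prefix $S$.*

*Proof.* Give the arcs independent uniform marks in $(0,1]$. Suppose the prefix $S$ has been exposed and $u$ is next. Make $u$ the tail of the arcs with marks in $(\mu(S),\mu(S)+\mu(u)]$. Given the past, each remaining arc receives tail $u$ independently with probability $\mu(u)/(1-\mu(S))$, exactly as in the model. Let $\xi_v$ be the $r_v$-th smallest mark of an arc entering $v$, or $\infty$ if $d_v=0$. □

**Lemma 7.** *Fix $\zeta,M>0$, numbers $\varphi_v\in[0,M]$, and an exposure order. With probability $1-O_{\zeta,M}(e^{-\zeta^2n/(2M^2)})$, every prefix $S$ satisfies*
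$$\Big|\sum_v\varphi_v\big(\mathbf 1[v\in\Gamma(S)]-g_{d_v}(\mu(S))\big)\Big|\le\zeta n.$$

*Proof.* The function $\sum_v\varphi_v\mathbf 1[\xi_v\le x]$ is nondecreasing, and its mean is continuous. Cut $[0,1]$ into at most $\lceil2M/\zeta\rceil$ intervals, on each of which the mean grows by at most $\zeta n/2$. Apply Hoeffding's inequality with deviation $\zeta n/2$ at their endpoints. □

Given a cutoff $M$, call a non-seed $v$ *light* if $w_v\le M$ and *heavy* otherwise. Let $H$ be the set of heavy nodes, and define
$$h_M(x)=(1-p)\,\mathbb E[Wg_D(x);W>M],\qquad Z(S)=\sum_{v\text{ light}}\mu(v)\big(\mathbf 1[v\in\Gamma(S)]-g_{d_v}(\mu(S))\big).$$
Uniformly over all sets $S$, with $x=\mu(S)$,
$$\mu\big(S^-\cup(\Gamma(S)\setminus H)\big)=f(x)-h_M(x)+Z(S)+o(1). \tag{5.1}$$

If $|B|\le\beta n$, the light nodes of $B$ have total measure at most $\beta M+o(1)$. So for $N=N(B)$ and $x=\mu(N)$, equation (5.1) gives the *balance inequality*
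$$f(x)-x\le h_M(x)-\mu(N\cap H)+\beta M-Z(N)+o(1). \tag{5.2}$$

For a single exposure order, Lemma 7 shows that whp, uniformly over prefixes $S$ with $x=\mu(S)$,
$$Z(S)=o(1),\qquad \mu(S^-\cup\Gamma(S))=f(x)+o(1),\qquad |S^-\cup\Gamma(S)|=(\hat f(x)+o(1))n. \tag{5.3}$$
The middle statement follows from (5.1) by letting $M\to\infty$.

The rounds of the unblocked cascade, $A_0=S^-$ and $A_{t+1}=S^-\cup\Gamma(A_t)$, are prefixes of one order. Hence $\mu(A_t)\to x_t$ in probability, where $x_0=p$ and $x_{t+1}=f(x_t)$. By (4.2), each step that ends below $x_c$ increases $1/(x_c-x_t)$ by at least $c_0$. Thus, for every $\varepsilon$ and $t\ge1$,
$$x_t\ge x_c-\frac1{c_0t}. \tag{5.4}$$

**Lemma 8.** *There is $\beta_0>0$ such that for small $\varepsilon$, whp every $B$ with $|B|\le\beta_0n$ and $|N(B)|\le\sigma n$ has $\mu(N(B))\le\bar x$.*

*Proof.* Choose $x'\in(\bar x,x_+)$ and $\zeta>0$ so that $\hat f_{p_c}(x')>\sigma+3\zeta$ and $f_{p_c}(x)-x>4\zeta$ on $[\bar x,x']$. Choose $M\ge1$ with $\mathbb E[W;W>M]\le\zeta$. Then choose $\beta_0\le\zeta/M$ with $\beta_0\log(e/\beta_0)<\zeta^2/(2M^2)$.

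There are at most $\exp(n\beta_0\log(e/\beta_0))$ sets $B$. Apply Lemma 7 to an activation order for each of them and take a union bound. Whp all of them satisfy
$$|Z(N)|\le\zeta+o(1),\qquad |S^-\cup\Gamma(N)|\ge(\hat f(x)-\zeta-o(1))n,$$
where $N=N(B)$ and $x=\mu(N)$. By (5.2), $f(x)-x\le3\zeta+o(1)$, so $x\notin[\bar x,x']$. If $x>x'$, then $|N|\ge|S^-\cup\Gamma(N)|-|B|>\sigma n$. □

## 6 LOWER BOUNDS

A reactive rule follows a single exposure order, so it is easy to bound.

*Proof of Theorem 5.* Condition on any coins the rule uses. Its final negative set $N$ is a prefix, so $Z(N)=o(1)$ whp. Suppose the rule succeeds with $\beta n\le\beta_0n$ positive seeds. Then $\mu(N)\le\bar x$ by Lemma 8. Since $g\le\frac12$ on $[0,\frac12]$, (4.2), (4.3) and (5.2) give
$$\varepsilon/2\le h_M(\bar x)+\beta M+o(1).$$
Choose $M$ with $h_M(\bar x)\le\varepsilon/4$, so that $\beta\ge\varepsilon/(5M)$. We can take $M=O(\varepsilon^{-1/(\tau-2)})$ in follower networks and $M=O(\log(1/\varepsilon))$ in randomly oriented networks. □

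### 6.1 PLANNERS WITH FULL INFORMATION

A direct union bound over $B$ is too weak for Theorem 4. Even with bounded weights, $Z$ deviates by order $\varepsilon$ with probability $e^{-\Theta(\varepsilon^2n)}$. However, most of this fluctuation is common to all choices of $B$. We remove it by comparing every blocked cascade with one reference cascade that does not depend on $B$. Only increments of $Z$ over intervals of length about $\sqrt\varepsilon$ then matter.

Put $\Lambda_M=1+\mathbb E[W^2g_D'(\bar x);W\le M]$.

**Lemma 9.** *For all $a\in(0,1)$ and $K\ge1$ there is $b>0$ with the following property. Suppose $M=M(\varepsilon)$ and $\beta=\beta(\varepsilon)\le\beta_0$ satisfy*
$$\mathbb E[Wg_D'(\bar x);W>M]\le K\varepsilon,\qquad \beta M\le K\varepsilon, \tag{6.1}$$
$$\beta\log\frac e\beta<\frac{a\varepsilon}{4M}\log\Big(1+\frac{\sqrt{ab\varepsilon}\,M}{2\Lambda_M}\Big). \tag{6.2}$$
*Then for small $\varepsilon$, whp every $B$ with $|B|\le\beta n$ and $|N(B)|\le\sigma n$ satisfies*
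$$h_M(x_c)-\mu(N(B)\cap H)+\beta M\ge(\kappa-4a)\varepsilon. \tag{6.3}$$

*Proof.* Let $K'=2(3+2K)/c_0$ and $b=\min\{c_0/4,\ a/(3K')\}$. By (6.1) and convexity, $h_M$ and $h_M'$ are at most $K\varepsilon$ on $[0,\bar x]$.

*Step 1: the reference cascade.* Using only the node data, choose $R\subseteq S^-$ with $\mu(R)\to2\varepsilon$. Let $N^\circ(B)$ be the final set of the cascade that starts from $S^-\setminus R$ with $B\cup R$ blocked. Put $A=N^\circ(\emptyset)$.

Expose $A$ in order of activation. Each prefix $S\subseteq A$ lies in $(S^-\cup\Gamma(S))\setminus R$, so (5.3) gives $\mu(S)\le f(\mu(S))-2\varepsilon+o(1)$. This inequality fails when $\mu(S)=x_c+o(1)$, because $f(x_c)=x_c+\kappa\varepsilon$ and $\kappa<1$. Consecutive prefixes differ in measure by $o(1)$. Therefore whp
$$\mu(A)\le x_c,\qquad Z(A)=o(1). \tag{6.4}$$
This event does not involve $B$.

*Step 2: increments.* For each fixed $B$, consider two exposure orders, both beginning with $N^\circ(B)$. The first then unblocks $B$ and continues to $A$. The second instead releases the seeds in $R$ and continues to $N(B)$. We claim that whp, for all $|B|\le\beta n$ and both orders, any two prefixes $S,S'$ of measure at most $\bar x$ satisfy
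$$|Z(S')-Z(S)|\le a\varepsilon+b\big(\mu(S')-\mu(S)\big)^2. \tag{6.5}$$

Fix an order and an interval $J\subseteq[0,\bar x]$ of length $\Delta>0$. In the coupling of Lemma 6, the sum $\sum_{v\text{ light}}w_v\mathbf 1[\xi_v\in J]$ has independent terms in $[0,M]$. Its variance is at most $\Sigma=2n\Delta\Lambda_M$ for large $n$. By Bennett's inequality, it deviates from its mean by at least $t$ with probability at most
$$2\exp\Big(-\frac t{2M}\log\Big(1+\frac{tM}\Sigma\Big)\Big).$$
Take $t=n(a\varepsilon+b\Delta^2)/2$. Then $t\ge na\varepsilon/2$ and $t\ge n\Delta\sqrt{ab\varepsilon}$. So the probability is at most $2e^{-nI}$, where $I$ is the right side of (6.2).

By (6.2), a union bound covers all $B$, both orders, and all intervals whose endpoints are multiples of $\bar x/n$. The sum is monotone in $J$, and moving an endpoint by at most $\bar x/n$ changes its mean by $O(1)$. This extends the estimate to all intervals. Dividing by $\sum_vw_v=(1+o(1))n$ proves (6.5).

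*Step 3: the common part ends near $x_c$.* Let $y=\mu(N^\circ(B))$ and $u=x_c-y$. By (6.4), $0\le\mu(A)-y\le u$. The first order then gives
$$-Z(N^\circ(B))\le a\varepsilon+bu^2+o(1).$$
The balance inequality holds for $N^\circ(B)$ with $2\varepsilon$ added on the right, to account for $R$. Together with (4.2), it yields
$$c_0u^2\le(2+2K+a)\varepsilon+bu^2+o(1).$$
Since $b\le c_0/4$, we obtain $u^2\le K'\varepsilon$.

*Step 4: the full cascade.* Let $N=N(B)$, $x=\mu(N)$ and $z=|x-x_c|$. Lemma 8 gives $x\le\bar x$. Using the second order and $(x-y)^2\le2z^2+2u^2$,
$$-Z(N)\le2a\varepsilon+3bu^2+2bz^2+o(1)\le3a\varepsilon+\tfrac12c_0z^2+o(1).$$
We also have $f(x)-x\ge\kappa\varepsilon+c_0z^2-g'(\bar x)\varepsilon z$ and $h_M(x)\le h_M(x_c)+K\varepsilon z$. By (5.2), the left side of (6.3) is at least
$$(\kappa-3a)\varepsilon+\tfrac12c_0z^2-(g'(\bar x)+K)\varepsilon z-o(1)\ \ge\ (\kappa-3a)\varepsilon-O(\varepsilon^2)-o(1).$$
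For small $\varepsilon$, this proves (6.3). □

*Proof of the lower bound in Theorem 4.* Integrating (4.4) shows that $\Lambda_M$ is bounded in $M$. Take $M=C'/\sqrt\varepsilon$, with $C'$ so large that the left side of (4.4) is at most $\kappa\varepsilon/4$. Take $a=\kappa/16$ and $K=1$.

The right side of (6.2) is then $\Omega(\varepsilon^{3/2})$. So (6.2) holds for $\beta=c\varepsilon^{3/2}/\log(1/\varepsilon)$ if $c$ is small. For small $\varepsilon$ we also have $\beta M\le\kappa\varepsilon/4$, so (6.1) holds. The left side of (6.3) is at most $\kappa\varepsilon/2$, while its right side is $3\kappa\varepsilon/4$. Hence whp no solution has size at most $\beta n$. □

### 6.2 THE EXACT CONSTANT

For Theorem 3 we must also rule out that one positive seed protects several hubs. Let $I_T(v)$ be the set of nodes with a directed path of length at most $T$ to $v$, including $v$ itself.

**Lemma 10.** *In a follower network, fix $T$ and $\zeta>0$. For every sufficiently large $M$ and then all large $n$, with probability at least $3/4$, one can discard at most $\zeta|H|$ heavy nodes so that the sets $I_T(v)$ of the remaining heavy nodes are pairwise disjoint.*

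*Proof.* For a number $Q$, call $v$ *tame* if every arc on a path of length at most $T$ ending at $v$ has tail weight at most $Q$ and head in-degree at most $Q$.

Reveal $I_T(v)$ level by level. Among $m$ arcs, the probability that some tail has weight or in-degree above $Q'$ is at most $m\,\mathbb E[W;\max(W,D)>Q']+o(1)$. The in-degrees of heavy nodes have the limiting law of $D$, whatever $M$ is. Choosing bounds successively for the $T$ levels therefore gives a $Q$, independent of $M$, for which the expected fraction of heavy nodes that are not tame is at most $\zeta/8$.

Let $M>Q$. Suppose that distinct tame heavy nodes $v,v'$ have intersecting sets, and choose a common node minimizing the sum of its distances to them. Shortest paths from it to $v$ and $v'$ meet nowhere else. Together they have $m\le2T$ arcs with distinct heads, all obeying the bound $Q$.

A prescribed such pair of paths is present with probability at most $(Q^2/\sum_uw_u)^m$. Given $v$ and $m$, there are at most $mn^{m-1}|H|$ choices. So $v$ is involved with probability $O_{Q,T}(|H|/n)$, which is below $\zeta/8$ for large $M$. Discard the heavy nodes that are involved or not tame, and apply Markov's inequality. □

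Put $\alpha=\tau-1\in(1,3)$, $\nu=\kappa(\alpha-1)/\alpha$ and $s=(\rho c_W/(\nu\varepsilon))^{1/(\alpha-1)}$. The tail of $W$ gives
$$s\beta^*=\nu\varepsilon,\quad \rho\Pr(W>s)\sim\beta^*,\quad \rho\,\mathbb E[W;W>s]\sim\kappa\varepsilon,\quad \rho\,\mathbb E(W-s)_+\sim(\kappa-\nu)\varepsilon. \tag{6.6}$$

*Proof of the lower bound in Theorem 3.* Fix $\gamma\in(0,1)$. Let $\beta=(1-\gamma)\beta^*$, $a=\gamma\nu/16$ and $M=\eta s$, where the constant $\eta\le\gamma/4$ is chosen next.

Since $1<\alpha<3$, there is $\alpha'$ with $(\alpha+1)/2<\alpha'<\min(\alpha,2)$. As $\mathbb EW^{\alpha'}<\infty$, we have $\Lambda_M=O(M^{2-\alpha'})$. Hence
$$\frac{\sqrt\varepsilon\,M}{\Lambda_M}=\Omega_\eta(\varepsilon^{-2\chi}),\qquad\text{where }2\chi=\frac{\alpha'-1}{\alpha-1}-\frac12>0 .$$
This is the only place where $\tau<4$ is used. For any fixed $b,\eta>0$ and small $\varepsilon$, the right side of (6.2) is at least $\frac{a\chi}{4\eta\nu}\beta^*\log\frac1\varepsilon$. The left side is at most $\frac{2\alpha}{\alpha-1}\beta^*\log\frac1\varepsilon$. Fix $\eta$ so small that the first coefficient exceeds the second. Then (6.1) holds for some $K=K(\eta)$, and Lemma 9 applies.

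Let $\zeta>0$. By (5.4), there is $T$, independent of $\varepsilon$, with $g(x_{T-1})\ge g(x_c)-\zeta$. Lemma 7 and the independence of $D$ and $W$ give, whp,
$$\frac1n\sum_{v\in A_T\cap H}\min(w_v,s)=(1-p)\,g(x_{T-1})\,\mathbb E[\min(W,s);W>M]+o(1).$$
If $v\in A_T$ and $I_T(v)\cap B=\emptyset$, then $v\in N(B)$. So, on the event of Lemma 10, any $B$ with $|B|\le\beta n$ keeps at most $\beta n+\zeta|H|$ nodes of $A_T\cap H$ out of $N(B)$. Each of them contributes at most $s$ to the sum above. Since $(1-p)g(x_c)\le\rho$,
$$h_M(x_c)-\mu(N(B)\cap H)\le\rho\,\mathbb E(W-s)_++s\beta+\zeta\big(\mathbb E[W;W>M]+s\Pr(W>M)\big)+o(1).$$

The factor multiplying $\zeta$ is $O_\eta(\varepsilon)$. Choose $\zeta$ so that this term is at most $\gamma\nu\varepsilon/8$. Also $\beta M\le\gamma\nu\varepsilon/4$. By (6.6), for small $\varepsilon$ the left side of (6.3) is then at most $(\kappa-\gamma\nu/2)\varepsilon$. Its right side is $(\kappa-\gamma\nu/4)\varepsilon$. Therefore $\Pr(k^*>\beta n)\ge1/2$ for large $n$.

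Finally, changing all arcs entering one node changes $k^*$ by at most 1. Indeed, those arcs are irrelevant if the node is a seed, and otherwise we can block the node. McDiarmid's inequality shows that $k^*$ is whp within $n^{2/3}$ of its mean. Hence whp $k^*\ge(1-2\gamma)\beta^*n$. As $\gamma$ is arbitrary, the bound follows. □

## 7 BLOCKING ALGORITHMS

### 7.1 BLOCKING HUBS

*Proof of the upper bound in Theorem 3.* Fix $\gamma\in(0,1)$ and let $M=(1-\gamma)s$. Run the cascade, and put each heavy node in $S^+$ when it would turn negative. Every prefix $S$ of the resulting set $N$ lies in $S^-\cup(\Gamma(S)\setminus H)$. By (5.1) and (5.3), its measure $x$ whp satisfies
$$x\le f(x)-h_M(x)+o(1).$$
Now $f(x_c)=x_c+\kappa\varepsilon$, while $h_M(x_c)\sim(1-\gamma)^{1-\alpha}\kappa\varepsilon$. For small $\varepsilon$ the inequality fails at $x_c$, so $\mu(N)\le x_c$ as in Step 1 of Lemma 9.

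By (5.3), $|N|\le(\sigma_-+\varepsilon+o(1))n\le\sigma n$. By Lemma 7,
$$|S^+|=|\Gamma(N)\cap H|\le(\rho\Pr(W>M)+o(1))n,$$
and $\rho\Pr(W>M)\sim(1-\gamma)^{-\alpha}\beta^*$. As $\gamma$ is arbitrary, the bound follows. □

### 7.2 BLOCKING COMMON ANCESTORS

Near the critical point, the cascade depends on long chains of nodes that have exactly enough support. We find the ends of such chains and trace them backwards. The chains merge, and we block their few common ancestors.

The algorithm has two parameters that depend on $\varepsilon$: an even integer $L$ and a number of rounds $T\ge L$. It computes labels $\ell_t(v)\in\{0,\dots,L,\infty\}$. Seeds always have label 0, and other nodes start with $\ell_0(v)=\infty$. With $X_t=\{v:\ell_t(v)<L\}$, each non-seed $v$ is updated by
$$\ell_{t+1}(v)=\begin{cases}0&\text{if more than $r_v$ of its arcs come from }X_t,\\ 1+\max\ell_t(u)&\text{if exactly $r_v$ do, the maximum being over their tails }u,\\ \infty&\text{otherwise.}\end{cases}$$
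By induction, labels never increase.

Let $U=\{v:\ell_{T+1}(v)\ne\ell_T(v)\}$ and $Y_j=\{v:\ell_T(v)=j\}$. For $1\le j\le L$, a node $v\in Y_j\setminus U$ has exactly $r_v$ arcs from $X_T$, and at least one comes from $Y_{j-1}$. Call the first of these its *parent arc*, and let $\pi(v)$ be its tail. Define
$$P_L=Y_L,\qquad P_{j-1}=\pi(P_j\setminus U)\quad(L/2<j\le L).$$
The algorithm outputs $S^+=U\cup P_{L/2}$, which contains no seed. It takes time $O(T(n+|E|))$.

**Lemma 11.** *On every graph, $N(S^+)\subseteq X_T$.*

*Proof.* Let $P=\bigcup_jP_j$. The set $X_T\setminus P$ contains $S^-$. Take a non-seed $v\in\Gamma(X_T\setminus P)\setminus S^+$. Since $v\notin U$, we have $\ell_T(v)=\ell_{T+1}(v)\le L$. If $v\in P$, then $v$ has exactly $r_v$ arcs from $X_T$, and one comes from $\pi(v)\in P$. This is impossible, so $v\notin P$. As $Y_L\subseteq P$, it follows that $v\in X_T\setminus P$. Minimality of $N(S^+)$ finishes the proof. □

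*Proof of the upper bound in Theorem 4.*

*Step 1: limiting labels.* The label $\ell_t(v)$ depends only on the incoming neighborhood of $v$ of depth $t$. Tails are independent samples from $\mu$, and $\max_v\mu(v)\to0$. So the neighborhoods of two independently sampled nodes converge in law to two independent trees. In these trees, each non-root node has the $W$-biased in-degree law and is a seed with probability $p$. By Chebyshev's inequality, both uniform and $\mu$-weighted averages of bounded functions of these neighborhoods converge in probability.

Let $y_t(j)$ be the limit of $\mu\{\ell_t\le j\}$, and let $y_t(-1)=0$. A non-seed has $\ell_{t+1}(v)\le j$ exactly when it has more than $r_v$ arcs from $X_t$, or at least $r_v$ arcs from $\{\ell_t\le j-1\}$. Thus $y_{t+1}(j)=F(y_t(L-1),y_t(j-1))$ for $0\le j\le L$, where $r=\lfloor D/2\rfloor+1$ and
$$F(x,y)=p+(1-p)\,\mathbb E\Big[W\Big(\Pr(\mathrm{Bin}(D,x)>r\mid D)+\binom Dr y^r(1-x)^{D-r}\Big)\Big].$$
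The same description shows that $F$ is nondecreasing in both arguments on $0\le y\le x\le1$.

We have $F(x_c,x_c)=x_c+\kappa\varepsilon$ and $\partial_yF(x_c,x_c)=(1-p)g'(x_c)=1-O(\varepsilon)$. By the exponential bound in Lemma 2, $\partial_y^2F(x_c,y)$ is bounded for $y\le x_c$. So there is a constant $C_1$ with
$$F(x_c,y)\le y+C_1\varepsilon\qquad(x_c-\sqrt\varepsilon\le y\le x_c).$$
Choose $L=2\lfloor1/(2C_1\sqrt\varepsilon)\rfloor$. For small $\varepsilon$ we have $p\le x_c-\sqrt\varepsilon$. Induction on $t$ then gives
$$y_t(j)\le x_c-\sqrt\varepsilon+(j+1)C_1\varepsilon\le x_c\qquad(-1\le j\le L-1).$$

Each label changes at most $L+1$ times. We can therefore fix $T\ge L$ so that the limit of $|U|/n$ is below $\varepsilon^2$. The fraction of nodes with $\ell_T\le L$ tends to
$$\hat f(y_{T-1}(L-1))\le\hat f(x_c)\le\sigma_-+\varepsilon.$$
By Lemma 11, the output is whp a solution.

*Step 2: many levels are small.* Induction gives $A_j\subseteq\{\ell_j\le j\}$ for $j\le L$. Hence $A_{L/2}$ is disjoint from the levels above $L/2$. By (5.3), (5.4) and the boundedness of $\hat f'$ on $[0,x_c]$, whp
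$$\sum_{L/2<j\le L}|Y_j|\le\big(\hat f(x_c)-\hat f(x_{L/2-1})+o(1)\big)n\le\frac{C_2n}L .$$
Put $m=8C_2n/L^2$, and call $Y_j$ *thin* if $|Y_j|\le m$. For small $\varepsilon$, at least $L/4$ of the levels with $L/2<j<L$ are thin.

*Step 3: chains merge.* Group the nodes into classes by their histories $(\ell_0(v),\dots,\ell_T(v))$. The number of classes is bounded independently of $n$. Condition on every node's history and on the class of every arc's tail.

Moving tails within their classes changes no label, by induction on $t$. The conditioning event is therefore a product event. The tails remain independent, each distributed according to $\mu$ restricted to its class. The conditioning determines $U$, the levels, and which arcs are parent arcs.

Reveal the tails of parent arcs from level $L$ downwards. Suppose $k_i$ of the parent arcs of $P_j\setminus U$ have tails in a class with $n_i$ nodes. By concavity, the expected number of distinct tails is largest for the uniform law on the class. It is thus at most
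$$n_i\big(1-(1-1/n_i)^{k_i}\big)\le n_i\big(1-e^{-k_i/n_i}\big)+1 .$$
The function $(u,k)\mapsto u(1-e^{-k/u})$ is nondecreasing, concave and homogeneous, hence superadditive. Also, changing one tail changes $|P_{j-1}|$ by at most 1. Summing over classes and applying McDiarmid's inequality, we find that whp, whenever $Y_{j-1}$ is thin,
$$\frac{|P_{j-1}|}m\le1-e^{-|P_j|/m}+o(1).$$
At every other level, $|P_{j-1}|\le|P_j|$.

The increasing map $z\mapsto1-e^{-z}$ raises $1/z$ by at least $\frac12$. After $L/4$ thin levels, $|P_{L/2}|\le8m/L+o(n)$. Therefore whp
$$|S^+|\le\varepsilon^2n+64C_2n/L^3+o(n)=O(\varepsilon^{3/2}n).\qquad\square$$

## 8 INTEGER LINEAR PROGRAMMING FORMULATION

By Lemma 1, an exact formulation needs neither activation times nor a positive cascade. Let the binary variables $x_v^-$ and $S_v^+$ indicate negative nodes and positive seeds. With the smallest valid "big M" coefficients, we minimize $\sum_vx_v^-$ subject to
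$$\lceil d_v/2\rceil\,(x_v^-+S_v^+)\ge\sum_{(u,v)\in E}x_u^--\lfloor d_v/2\rfloor\qquad\forall v\in V, \tag{8.1}$$
$$x_v^-+S_v^+\le1\quad\forall v\in V,\qquad x_v^-=1\quad\forall v\in S^-,\qquad\sum_vS_v^+\le k. \tag{8.2}$$

Boneti (2024) measured average integrality gaps below 1.1, for a different formulation and a budget of half the number of negative seeds. Our lower bounds show that random power-law structure does not by itself keep the gap of (8.1)–(8.2) small.

**Theorem 12.** *Consider a follower network with $D=3$ and any $\tau>2$. For every small $\varepsilon$ there is $\beta>0$ such that, for $k=\lfloor\beta n\rfloor$, whp the integer optimum of (8.1)–(8.2) exceeds 7 times the optimum of its linear relaxation.*

*Proof.* Apply Theorem 3 or 4 with $\sigma=0.99$. For small $\beta$, the integer optimum whp exceeds $0.99n$.

Set $X_v^{(t)}=1$ on seeds for all $t$. On the other nodes, set $X_v^{(0)}=0$ and
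$$X_v^{(t+1)}=\tfrac12\Big(\sum_{(u,v)\in E}X_u^{(t)}-1\Big)_+ .$$
These values are nondecreasing in $t$ and lie in $[0,1]$. So for some $t\le\lceil2/\beta\rceil$, the choice $x^-=X^{(t)}$, $S^+=X^{(t+1)}-X^{(t)}$ meets the budget and is feasible for the relaxation.

By the tree limit in Section 7.2, the average of $X^{(t)}$ converges to a number $m_t$. The update is convex in each input, so replacing the inputs by independent Bernoulli variables of the same mean cannot decrease its expectation. Thus
$$m_{t+1}\le p+\tfrac12(1-p)(3m_t^2-m_t^3).$$
At $p=\frac19$ and $m_t=0.14$, the right side is below $0.137$. Hence $m_t\le0.14$ for all $t$ when $\varepsilon$ is small. The relaxation whp has value at most $0.141n$, and $0.99/0.141>7$. □

## 9 CONCLUSION

Under the jump condition, we determined the critical exponent of the optimal blocking budget in follower networks and in randomly oriented Norros–Reittu networks. In follower networks with $2<\tau<4$ we also determined the leading constant, and showed that a reactive hub rule attains it. For $\tau>4$, and under random orientation, reactive rules lose a polynomial factor against an algorithm that traces chains of activations to their common ancestors.

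A factor $\log(1/\varepsilon)$ remains between the two bounds of Theorem 4, and we have not determined the correct power of the logarithm. Our proofs use the independence of the arcs, so they do not cover preferential attachment graphs or symmetric influence along undirected edges. The value of the optimum far above the critical density also remains open.
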